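\documentclass[twoside,11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{{\mathbb R}}
\renewcommand{\P}{{\mathbf P}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\J}{{\mathcal J}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\half}{{\textstyle\frac12}}
\newcommand{\er}{\textup{er}}
\newcommand{\reg}{\textup{regret}}
\newcommand{\rank}{\textup{rank}}

\begin{document}

\title{A Square-Root Barrier for All Convex Surrogates\\ in Bipartite Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scoring function with regret $\epsilon$ under a strongly proper loss has bipartite ranking regret $O(\sqrt\epsilon)$ (Agarwal, 2012). In classification, and in every prediction problem with finitely many outcomes and decisions, a suitable convex surrogate has a linear regret bound. We show that in bipartite ranking no convex surrogate improves on the exponent $1/2$. This holds for pointwise, pairwise and listwise losses of any fixed list size, with predictions of any dimension and any link to scores, and without smoothness assumptions. The lower bound is $\Omega(\sqrt\epsilon)$ for real-valued predictions, and $\sqrt\epsilon/\mathrm{polylog}(1/\epsilon)$ in general. Under the usual low-noise condition with parameter $\alpha$, the best exponent over all finite-dimensional convex surrogates is $(1+\alpha)/2$, and every strongly proper loss attains it. Longer lists do improve the constant. We construct a convex loss on lists of size $m$ with ranking regret $O(\epsilon+\sqrt{\epsilon/m})$, and show that this is optimal among listwise analogues of canonical proper losses.
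\end{abstract}

%==========================================================
\section{Introduction}

Ranking algorithms are commonly grouped by the number of examples that their loss function examines at once. Pointwise methods, such as logistic regression, examine one. Pairwise methods, such as RankBoost and ranking SVMs, examine two. Listwise methods examine a whole list. In each case the loss is usually a convex surrogate for the criterion of interest, and it is justified by a regret bound that converts a small excess surrogate risk into a small excess ranking risk.

We study these bounds for bipartite ranking, where labels are binary and the criterion is the area under the ROC curve. Following work of Kot{\l}owski et al.\ \cite{Kotlowski+11}, Agarwal \cite{Agarwal12} showed that for every strongly proper pointwise loss, surrogate regret $\epsilon$ implies ranking regret $O(\sqrt\epsilon)$. The pairwise logistic and exponential losses have bounds of the same order \cite{Clemencon+08,GaoZh15}. Agarwal closed by asking when one of the two approaches converges faster than the other.

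There are good reasons to expect that some pairwise or listwise loss does better. In classification the hinge loss has a linear regret bound \cite{Bartlett+06}, and every discrete prediction problem has a convex surrogate with this property \cite{Finocchiaro+19,FrongilloWa21}. The ranking error is itself a classification error on pairs. The pairwise hinge loss turns out to be inconsistent \cite{GaoZh15,UematsuLe17}, but that leaves all other convex functions of two or more predictions. Is there a hinge loss for ranking?

We prove that there is none. Our results are as follows.
\begin{itemize}
\item No convex surrogate has a regret bound with exponent greater than $1/2$, whatever its list size, prediction space and link (Theorem~\ref{thm:main}). For real-valued predictions the lower bound matches Agarwal's bound up to a constant (Theorem~\ref{thm:scalar}).
\item For predictions of any finite dimension, the optimal exponent under the noise assumption NA$(\alpha)$ is $(1+\alpha)/2$, and strongly proper losses attain it (Theorem~\ref{thm:noise}). Without a noise assumption, the barrier at $1/2$ holds at a single, topologically typical distribution, so distribution-dependent constants do not remove it (Theorem~\ref{thm:generic}).
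\item There is a convex loss on lists of size $m$ with the bound $O(\epsilon+\sqrt{\epsilon/m})$. This is optimal in both $\epsilon$ and $m$ among canonical surrogates (Theorem~\ref{thm:list}).
\end{itemize}
Thus, measured by the worst-case exponent of the regret bound, no convex pairwise or listwise method improves on logistic regression. These results concern the transfer of regret. They do not compare the rates at which different surrogate regrets decrease with the sample size.

The paper proceeds as follows. Section~\ref{sec:setup} gives definitions and Section~\ref{sec:related} reviews earlier bounds. Section~\ref{sec:splits} develops our main tool, an estimate of how much a convex surrogate can gain by separating nearly identical instances. Section~\ref{sec:bounds} contains the lower bounds, examples, and the listwise construction. Section~\ref{sec:noise} treats low-noise and typical distributions, and Section~\ref{sec:concl} lists open questions.

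%==========================================================
\section{Formal Setup and Preliminaries}
\label{sec:setup}

\subsection{Bipartite Ranking}

Let $D$ be a distribution on $\X\times\{\pm1\}$, with $\eta(x)=\P(Y=1\mid X=x)$ and $p=\P(Y=1)\in(0,1)$. The ranking error of a scoring function $g:\X\to[-\infty,\infty]$ is the probability that a random positive instance is scored below an independent random negative one, with ties counted as one half. Its excess over the smallest possible value is the \emph{ranking regret}. It is given by \cite{Clemencon+08,Agarwal12}
\begin{equation}
\reg_D^\rank[g]=\frac{1}{2p(1-p)}\,\E\Big[\,|\eta-\eta'|\,\Big(\1\big((g-g')(\eta-\eta')<0\big)+\half\1(g=g')\Big)\Big],
\label{eqn:regret}
\end{equation}
where $\eta,g$ are evaluated at $X$, and $\eta',g'$ at an independent copy $X'$. The factor in front is at least $2$. All functions are assumed measurable.

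\subsection{Convex Surrogates and Regret Transfer}

\begin{definition}
A \emph{convex surrogate of list size $m$} consists of a convex subset $\cS$ of a real vector space, an arbitrary \emph{link} $\tau:\cS\to[-\infty,\infty]$, and a loss
\[
L:\{\pm1\}^m\times\cS^m\to[0,\infty]
\]
such that $L(y;\cdot)$ is convex on $\cS^m$ for every $y$. We fix the scale by requiring that $L(y;s_0,\ldots,s_0)\le1$ for some $s_0\in\cS$ and all $y$.
\end{definition}

The loss may be unbounded. Any loss that is finite at some constant prediction can be rescaled to meet the last condition. A \emph{predictor} $f:\X\to\cS$ ranks instances by $\tau\circ f$. With $(X_1,Y_1),\ldots,(X_m,Y_m)$ drawn independently from $D$, its surrogate risk and regret are
\[
\er_D^L[f]=\E\big[L\big(Y_1,\ldots,Y_m;f(X_1),\ldots,f(X_m)\big)\big],
\qquad
\reg_D^L[f]=\er_D^L[f]-\er_D^{L,*},
\]
where $\er_D^{L,*}=\inf_f\er_D^L[f]\in[0,1]$. The \emph{transfer function} of the surrogate is
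\[
\Psi_L(\epsilon)=\sup\big\{\reg_D^\rank[\tau\circ f]:\ \X\text{ finite},\ p=\half,\ \reg_D^L[f]\le\epsilon\big\}.
\]
It is nondecreasing, and every nondecreasing regret bound for $L$ dominates it. Restricting to finite $\X$ and balanced classes only strengthens our lower bounds.

%==========================================================
\section{Related Work}
\label{sec:related}

\subsection{Result of Agarwal (2012)}

A pointwise loss $\ell$ is \emph{$\lambda$-strongly proper composite} if there is a strictly increasing bijection $\psi$ from $[0,1]$ to its prediction space with the following property. When the label is positive with probability $\eta$, the expected loss of $\psi(\hat\eta)$ exceeds that of $\psi(\eta)$ by at least $\frac\lambda2(\hat\eta-\eta)^2$. The logistic, exponential and squared losses are examples.

\begin{theorem}[\cite{Agarwal12}]
\label{thm:agarwal}
If $\ell$ is $\lambda$-strongly proper composite, then for all $D$ and $f$,
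\[
\reg_D^\rank[f]\le\frac{1}{p(1-p)}\sqrt{\frac2\lambda\,\reg_D^\ell[f]}\,.
\]
\end{theorem}

Using a plug-in inequality of \cite{ClemenconRo11}, the same paper obtains the exponent $(1+\alpha)/(2+\alpha)$ under NA$(\alpha)$, for $\alpha<1$. Further consistency results and regret bounds for pairwise losses appear in \cite{GaoZh15,MenonWi16,UematsuLe17}.

\subsection{Linear and Square-Root Regret Bounds}

The closest earlier lower bounds concern restricted classes of losses. For discrete targets, Frongillo and Waggoner \cite{FrongilloWa21} show that consistent polyhedral surrogates have linear bounds, while locally smooth and strongly convex ones have at best square-root bounds. Mao et al.\ \cite{Mao+24} obtain a square-root growth rate for smooth classification losses. Bao and Takatsu \cite{BaoTa24} prove a similar limit for class probability estimation with a broad class of proper losses. Smoothness alone does not force a square root \cite{Cao+25}. In classification, therefore, the square root reflects the choice of surrogate. Our lower bound assumes only convexity.

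For some subset ranking criteria, no convex surrogate with one score per item is even consistent \cite{Duchi+10,Calauzenes+12}. Bipartite ranking has many consistent surrogates, and the obstruction we find is quantitative and persists in any dimension. Linear bounds are available if one learns a function of \emph{pairs} of instances and then sorts \cite{Balcan+08,AilonMo08}. Here, as in \cite{Agarwal12}, the predictor sees one instance at a time.

%==========================================================
\section{The Value of a Split}
\label{sec:splits}

Fix a convex surrogate of list size $m$. In this section $\X$ is finite and all of its points have positive probability.

\begin{definition}
The \emph{$\Delta$-split} $D^\Delta$ of $D$ is obtained by appending to $X$ an independent uniform sign $\xi$, and giving $(x,\xi)$ the class probability $\eta(x)+\Delta\xi$, assumed to lie in $[0,1]$. The \emph{value} of the split is
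\[
\gamma_D(\Delta)=\er_D^{L,*}-\er_{D^\Delta}^{L,*}.
\]
\end{definition}

A split preserves $p$. A predictor that ignores a $\delta$-split has ranking regret at least of order $\delta$.

\begin{lemma}
\label{lem:ties}
Let $|\X|=N$ and $\zeta>0$. There is a predictor $f$ with
\[
\reg_{D^\delta}^L[f]\le\gamma_D(\delta)+\zeta
\qquad\text{and}\qquad
\reg_{D^\delta}^\rank[\tau\circ f]\ge\delta/N .
\]
\end{lemma}
\begin{proof}
Take $f$ with $\reg_D^L[f]\le\zeta$, and let it ignore $\xi$. Its risk is the same under $D$ and $D^\delta$. The event $\{X=X',\ \xi\ne\xi'\}$ has probability at least $1/(2N)$. On it the scores tie and the class probabilities differ by $2\delta$. Apply Eq.~(\ref{eqn:regret}).
\end{proof}

We therefore need a distribution with few points at which a $\delta$-split has value about $\delta^2$. For a pointwise loss one point suffices: the value is half a negated second difference of the concave conditional Bayes risk, and so is $O(\delta^2)$ at almost every $\eta$. This argument fails for $m\ge2$, because a loss can compare an instance with the rest of the list. For the pairwise hinge loss, a $\delta$-split of a single point has value of order $\delta$ at every $\eta\in(0,1)$.

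Our construction uses a sequence of splits. We show that a fine split is worth little more than a random change in the size of the preceding, coarser split. This restores the second-difference argument, with a small error term. The scale can be roughly squared at each step, so $O(\log\log(1/\delta))$ steps suffice.

\subsection{Perturbations}

More generally, append to $X$ an independent uniform \emph{tag} $J$ from a finite set $\J$. For $z\in\R^\J$ with $\sum_jz_j=0$, let $D_z$ give $(x,j)$ the class probability $\eta(x)+z_j$. Write
\[
R_z[f]=\er_{D_z}^L[f],\qquad H(z)=\er_{D_z}^{L,*},\qquad \|z\|=\max_j|z_j| .
\]
The next lemma is a form of Blackwell's comparison of experiments \cite{Blackwell53}.

\begin{lemma}
\label{lem:blackwell}
Let $X$ take finitely many values, and let $W$ be independent of $Y$ given $X$. Suppose that $W$ takes finitely many values, or that $\cS\subseteq\R^d$. Then the optimal surrogate risk for $(X,Y)$ is at most that for $(W,Y)$.
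\end{lemma}
\begin{proof}
Given a predictor $g$ of $W$, put $f(x)=\E[g(W)\mid X=x]$. Jensen's inequality, applied conditionally on $(X_i,Y_i)_{i\le m}$, shows that $f$ has no larger risk than $g$. If $\cS\subseteq\R^d$ and $g$ is unbounded, condition also on $|g(W)|\le t$. Since $L\ge0$, this costs at most a factor $\max_x\P(|g(W)|\le t\mid X=x)^{-m}$, which tends to $1$ as $t\to\infty$.
\end{proof}

In particular, a coordinate of the tag on which $z$ does not depend can be dropped without changing the optimal risk, and $H(0)=\er_D^{L,*}$. We also have
\begin{equation}
0\le H(0)-H(z)\le\gamma_D(\Delta)\le1\qquad\text{whenever }\|z\|\le\Delta .
\label{eqn:monotone}
\end{equation}
The first inequality holds because a predictor may ignore the tag. For the second, draw a sign $\xi$ with conditional mean $z_J/\Delta$, and draw $Y$ with class probability $\eta(X)+\Delta\xi$. Then $((X,\xi),Y)\sim D^\Delta$ and $((X,J),Y)\sim D_z$, and Lemma~\ref{lem:blackwell} applies with $W=(X,J)$. It follows that $\gamma_D$ is nonnegative and nondecreasing.

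The following lemma says that a perturbation acts on the risk through a bilinear form, up to an error controlled by a Jensen gap. Write $f_j=f(\cdot,j)$, and let $\bar f$ be the average of the $f_j$.

\begin{lemma}[Linearization]
\label{lem:linear}
Suppose that $\eta$ takes values in $[\frac14,\frac34]$, and consider perturbations $z,z'$ of norm at most $1/(100m)$.
\begin{enumerate}
\item[(a)] The probability of any tagged, labeled list under $D_z$, divided by its probability under $D_{z'}$, differs from $1$ by at most $5m\|z-z'\|$.
\item[(b)] Let $R_0[f]<\infty$. There are a linear functional $\mu$ on vector-valued functions of $x$, and nonnegative convex functions $B_\omega$ indexed by $\omega=(X_i,Y_i)_{i\le m}$, neither depending on $z,z'$, with the following property. Put
\[
\Lambda(z,g)=\frac1{|\J|}\sum_jz_j\,\mu(g_j),
\qquad
Q_z[g]=\E_{D_z}\big[B_\omega\big(g(X_1,J_1),\ldots,g(X_m,J_m)\big)\big].
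\]
Then $Q_0[f]=R_0[f]-R_0[\bar f]$. Moreover, whenever each $g(x,j)$ lies in $K_x=\mathrm{conv}\{f(x,j'):j'\in\J\}$,
\begin{equation}
R_z[g]-R_{z'}[g]=-\Lambda(z-z',g)+Q_z[g]-Q_{z'}[g].
\label{eqn:linear}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Since $z$ sums to zero, $\omega$ has law $D^m$ for every $z$. Given $\omega$, the tags are independent, with
\begin{equation}
\P(J_i=j\mid\omega)=\frac{1+z_j\sigma_i}{|\J|},
\qquad
\sigma_i=\begin{cases}1/\eta(X_i)&\text{if }Y_i=1,\\ -1/(1-\eta(X_i))&\text{if }Y_i=-1.\end{cases}
\label{eqn:posterior}
\end{equation}
Here $|\sigma_i|\le4$. The ratio in (a) is thus a product of $m$ factors, each within $4.2\|z-z'\|$ of $1$. Since $m\|z-z'\|\le1/50$, part (a) follows.

Every tagged, labeled list has positive probability. Hence $L(Y;\cdot)$ is finite at the vertices of the polytope $\prod_iK_{X_i}$, and by convexity on all of it. The point $\bar s=(\bar f(X_i))_{i\le m}$ lies in its relative interior, so there is a subgradient at $\bar s$. On this polytope we can therefore write
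\[
L(Y;s)=L(Y;\bar s)+\sum_i\ell_{\omega,i}(s_i-\bar s_i)+B_\omega(s),
\]
with $\ell_{\omega,i}$ linear and $B_\omega$ nonnegative and convex. Extend each $\ell_{\omega,i}$ linearly to the ambient space, and set $\mu(v)=-\E\big[\sum_i\sigma_i\,\ell_{\omega,i}(v(X_i))\big]$. Taking expectations using Eq.~(\ref{eqn:posterior}) gives Eq.~(\ref{eqn:linear}). When $z=0$ and $g=f$, the linear terms have mean zero, which gives the formula for $Q_0[f]$.
\end{proof}

Since $B_\omega\ge0$, part (a) implies
\begin{equation}
\big|Q_z[g]-Q_{z'}[g]\big|\le5m\|z-z'\|\,Q_{z'}[g].
\label{eqn:Q}
\end{equation}

Next, independent movements of the predictions in a list can be replaced by one common, smaller movement. For independent uniform signs $b_1,\ldots,b_m$, let
\[
\theta=\frac1m\,\E\Big|\sum_ib_i\Big| .
\]
The sum has second moment $m$ and fourth moment at most $3m^2$, so H\"older's inequality gives $1/\sqrt{3m}\le\theta\le1$.

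\begin{lemma}[Synchronization]
\label{lem:sync}
Let the tags be pairs $(a,b)\in A\times\{\pm1\}$, and suppose that $z$ does not depend on $b$. Write $f(x,a,b)=f^\circ(x,a)+b\,v(x,a)$, and set $f^\pm=f^\circ\pm\theta v$. Then
\[
\half\big(R_z[f^+]+R_z[f^-]\big)\le R_z[f],
\]
and the same inequality holds for $Q_z$.
\end{lemma}
\begin{proof}
Given $\omega$ and $a_1,\ldots,a_m$, the signs $b_i$ are independent and uniform. Let $\xi$ be the sign of their sum, with a fair coin deciding ties. Then $\xi$ is uniform, and by symmetry $\E[b_i\mid\xi]=\theta\xi$. Apply Jensen's inequality conditionally on $\xi$, to $L(Y;\cdot)$ or to $B_\omega$.
\end{proof}

\subsection{Passing to a Finer Scale}

\begin{lemma}
\label{lem:step}
Suppose that $\eta$ takes values in $[\frac14,\frac34]$ and that $0<m\Delta^2\le\delta\le\Delta\le1/(100m)$. Then there is $u\in[0,\Delta/2]$ such that
\[
\frac{\gamma_{D^u}(\delta)}{\delta^2}\le216\,m\,\frac{\gamma_D(\Delta)}{\Delta^2}.
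\]
\end{lemma}
\begin{proof}
Write $\gamma=\gamma_D(\Delta)$ and $n=\lfloor\theta\Delta/(2\delta)\rfloor$. If $n<2$, then $\Delta^2\le48m\delta^2$, and $u=0$ works by monotonicity. So let $n\ge2$ and $h=\Delta/(2n)$, and note that $\theta h\ge\delta$.

Fix $u\in\{h,2h,\ldots,(n-1)h\}$. On the tags $(a,b)\in\{\pm1\}^2$, define
\[
z_{ab}=au,\qquad z^\pm_{ab}=a(u\pm h),\qquad w_{ab}=a(u+\theta hb).
\]
All have norm at most $\Delta/2$, and $\gamma_{D^u}(\theta h)=H(z)-H(w)$. For $\zeta>0$, choose $f$ with $R_w[f]\le H(w)+\zeta$. By Lemma~\ref{lem:linear}(a), $R_0[f]$ is finite, so we may linearize at $f$.

\emph{Step 1: the Jensen gap is small.} The bilinear terms cancel in a second difference, so Eqs.~(\ref{eqn:linear}) and (\ref{eqn:Q}) give
\[
R_{2w}[f]-2R_w[f]+R_0[f]=Q_{2w}[f]-2Q_w[f]+Q_0[f]\le10m\Delta\,Q_0[f]\le\tfrac1{10}Q_0[f].
\]
By Eq.~(\ref{eqn:monotone}), $R_{2w}[f]\ge H(0)-\gamma$ and $R_w[f]\le H(0)+\zeta$. Also $R_0[f]=R_0[\bar f]+Q_0[f]\ge H(0)+Q_0[f]$. Therefore $Q_0[f]\le\frac{10}9(\gamma+2\zeta)$, and by Eq.~(\ref{eqn:Q}),
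\[
Q_z[f]\le\tfrac65(\gamma+2\zeta).
\]

\emph{Step 2: replacing the fine split by a change in $u$.} Let $f^\pm$ and $v$ be as in Lemma~\ref{lem:sync}. Direct substitution gives
\[
\half\sum_\pm\Lambda(z^\pm-z,f^\pm)=\frac{\theta h}2\sum_{a=\pm1}a\,\mu\big(v(\cdot,a)\big)=\Lambda(w-z,f).
\]
Hence by Eq.~(\ref{eqn:linear}),
\begin{align*}
\half\sum_\pm R_{z^\pm}[f^\pm]-R_w[f]
&=\Big(\half\sum_\pm R_z[f^\pm]-R_z[f]\Big)\\
&\qquad+\half\sum_\pm\big(Q_{z^\pm}[f^\pm]-Q_z[f^\pm]\big)+\big(Q_z[f]-Q_w[f]\big).
\end{align*}
The first term is nonpositive by Lemma~\ref{lem:sync}. By Eq.~(\ref{eqn:Q}) and Lemma~\ref{lem:sync}, each of the other two is at most $5mh\,Q_z[f]$. Letting $\zeta\to0$, we obtain $\half(H(z^+)+H(z^-))\le H(w)+12mh\gamma$. Equivalently,
\begin{equation}
\gamma_{D^u}(\theta h)\le\half\big(\gamma_D(u+h)-2\gamma_D(u)+\gamma_D(u-h)\big)+12mh\gamma .
\label{eqn:second-difference}
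\end{equation}

\emph{Step 3: choosing $u$.} Let $d_k$ be the second difference in parentheses at $u=kh$. Summation by parts gives
\[
\sum_{k=1}^{n-1}(n-k)\,d_k=\gamma_D(nh)-n\gamma_D(h)\le\gamma .
\]
The weights sum to $n(n-1)/2$, so $d_k/2\le2\gamma/n^2$ for some $k$. The assumption $\delta\ge m\Delta^2$ gives $n\le1/(m\Delta)$, and thus $12mh\le6/n^2$. Finally, $1/n\le3\delta/(\theta\Delta)$. For $u=kh$ we conclude that
\[
\gamma_{D^u}(\delta)\le\gamma_{D^u}(\theta h)\le\frac{8\gamma}{n^2}\le\frac{72}{\theta^2}\,\frac{\delta^2}{\Delta^2}\,\gamma\le216\,m\,\frac{\delta^2}{\Delta^2}\,\gamma .\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:iterate}
Suppose that $\eta$ takes values in $[\frac13,\frac23]$. Let $0<\delta\le r\le1/(100m)$ and $K=\lceil\log_2\log_{100}(1/\delta)\rceil$. There is a distribution $D'$, obtained from $D$ by at most $K$ successive splits of total size at most $r$, such that
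\[
\gamma_{D'}(\delta)\le(216\,m)^K\,\delta^2/r^2 .
\]
\end{corollary}
\begin{proof}
Set $\Delta_0=r$ and $\Delta_{k+1}=\max(m\Delta_k^2,\delta)$, and stop on reaching $\delta$. Until then $m\Delta_k\le100^{-2^k}$, so there are at most $K$ steps. Apply Lemma~\ref{lem:step} at each step, starting from $\gamma_D(r)\le1$. The sizes of the splits sum to at most $\frac r2\sum_{k\ge0}100^{-k}\le r$, so all class probabilities remain in $[\frac14,\frac34]$.
\end{proof}

%==========================================================
\section{Regret Bounds for Convex Surrogates}
\label{sec:bounds}

\subsection{Main Result}

\begin{theorem}
\label{thm:main}
For every $m$ there is $\epsilon_m>0$ such that every convex surrogate of list size $m$ satisfies
\[
\Psi_L(\epsilon)\ge\frac{\sqrt\epsilon}{\big(\ln(1/\epsilon)\big)^{5+\frac12\log_2m}}
\qquad\text{for all }0<\epsilon\le\epsilon_m .
\]
In particular, no convex surrogate has a bound $\reg_D^\rank[\tau\circ f]\le C\,(\reg_D^L[f])^\beta$ with $\beta>\half$, even on finite instance spaces with balanced classes.
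\end{theorem}
\begin{proof}
Let $D$ consist of one point with $\eta=\half$. Set $r=1/(100m)$, $k=\log_2\ln(1/\epsilon)$, and
\begin{equation}
\delta=\frac{\sqrt\epsilon}{150\,m\,(216\,m)^{k/2}} .
\label{eqn:delta}
\end{equation}
For $\epsilon$ small enough in terms of $m$, we have $\epsilon\le\delta\le r$, and so $K\le k$ in Corollary~\ref{cor:iterate}. The corollary gives a distribution $D'$ on at most $2^k$ points, with $p=\half$ and $\gamma_{D'}(\delta)\le\frac49\epsilon$. By Lemma~\ref{lem:ties},
\[
\Psi_L(\epsilon)\ge2^{-k}\delta=\frac{\sqrt\epsilon}{150\,m\,\big(\ln(1/\epsilon)\big)^{1+\frac12\log_2(216m)}} .
\]
Since $1+\half\log_2216<5$, the factor $150m$ is absorbed for small $\epsilon$.
\end{proof}

The bad predictor gives identical predictions to instances that should be separated. The theorem therefore remains true if the link may depend on $D$ and $f$. For real-valued predictions, which is the usual case in practice, the logarithm can be removed.

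\begin{theorem}
\label{thm:scalar}
For every convex surrogate with $\cS\subseteq\R$, of any list size, there is $c>0$ such that $\Psi_L(\epsilon)\ge c\sqrt\epsilon$ for all $\epsilon\in(0,1]$.
\end{theorem}

The proof is in Appendix~\ref{app:scalar}.

\subsection{Examples}

\begin{example}[Pairwise losses]
For a convex $\phi:\R\to[0,\infty)$ with $\phi(0)\le1$, let
\[
L(y,y';s,s')=\1(y\ne y')\,\phi\big(y(s-s')\big).
\]
At $p=\half$ its risk is half the usual pairwise $\phi$-risk. By Theorem~\ref{thm:scalar}, no choice of $\phi$ improves on the order of the bound in Theorem~\ref{thm:agarwal}.
\end{example}

\begin{example}[Listwise losses]
Theorem~\ref{thm:scalar} applies, after rescaling, to softmax losses in the style of ListNet \cite{Cao+07}, such as $\sum_{i:y_i=1}\ln\sum_je^{s_j-s_i}$. It also applies to structured hinge losses \cite{Joachims05} evaluated on random minibatches of a fixed size. The latter are polyhedral, but cannot have linear bounds for the ranking regret.
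\end{example}

\begin{example}[Precision at the top]
The barrier also applies to other ranking criteria. Consider the precision among the highest-scoring tenth of the population, with ties broken at random. In the proof of Theorem~\ref{thm:main}, $D'$ has $2^j$ equally likely points for some $j\le k$. The bad predictor selects a fraction $q_x$ of each, independently of $\xi$, where $\sum_xq_x=2^j/10$. This number is at distance at least $1/10$ from the integers. Selecting the instances with $\xi=1$ first would therefore increase the precision by
\[
10\cdot2^{-j}\delta\sum_x\min(q_x,1-q_x)\ge2^{-k}\delta .
\]
So Theorem~\ref{thm:main} holds for this criterion as well.
\end{example}

\subsection{Constructing Listwise Losses with Better Bounds}

Although a longer list cannot improve the exponent, it can reduce the square-root term. Call a convex surrogate \emph{canonical} if
\[
L(y;s)=\Omega(s)+\rho(y)-\sum_{i:y_i=1}\ell(s_i),
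\]
with $\Omega$ convex, $\rho$ real-valued and $\ell$ linear. This is the form of a Fenchel--Young loss \cite{Blondel+20}. For $m=1$ it includes the canonical proper composite losses discussed in \cite{Agarwal12}.

Let $\cS$ be the set of functions $s:[-1,1]\to[0,1]$, with link $\tau(s)=\int_{-1}^1s(t)\,dt$. Define the canonical loss
\[
L_m(y;s)=\frac12+\frac18\int_{-1}^1\bigg[\frac12\Big(\frac1m\sum_is_i(t)\Big)^2+\frac1m\sum_i\big(t-\1(y_i=1)\big)s_i(t)\bigg]dt ,
\]
which takes values in $[0,1]$. Each $t$ defines a classification problem whose threshold rises with the fraction of the list classified as positive. As a result, the thresholds concentrate where the values of $\eta$ do. The view of ranking as a continuum of classification problems, weighted according to the distribution of scores, appears in \cite{ClemenconVa10,Hand09}.

\begin{theorem}
\label{thm:list}
There are universal constants $c,C>0$ such that the following hold.
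\begin{enumerate}
\item[(a)] For every $m\ge2$, $D$ and $f$, with $\epsilon=\reg_D^{L_m}[f]$,
\[
\reg_D^\rank[\tau\circ f]\le\frac C{p(1-p)}\Big(\epsilon+\sqrt{\epsilon/m}\Big).
\]
\item[(b)] Every canonical surrogate of list size $m$ has $\Psi_L(\epsilon)\ge c\big(\epsilon+\sqrt{\epsilon/m}\big)$ for all $\epsilon\in(0,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is proved in Appendix~\ref{app:list}. For (b), let $D$ be one point with $\eta=\half$. A perturbation changes neither the law of the tagged instances nor the law of the labels. For a canonical loss, Eq.~(\ref{eqn:linear}) therefore holds with $\mu=m\ell$, without the $Q$ terms, and without the restriction to small perturbations.

Steps 2 and 3 of the proof of Lemma~\ref{lem:step} now apply with $h=1/(4n)$ and no error term. For each $n\ge2$ they give $u$ with $\gamma_{D^u}(\theta/(4n))\le2/n^2$. Take $n=\lceil2/\sqrt\epsilon\rceil$. Lemma~\ref{lem:ties} gives $\Psi_L(\epsilon)\ge\theta/(8n)\ge\sqrt{\epsilon/m}\,/42$.

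Moreover, $\gamma_D$ is now a supremum of affine functions, with $\gamma_D(0)=0$ and $\gamma_D(\frac14)\le1$. Hence $\gamma_D(\epsilon/8)\le\epsilon/2$, and Lemma~\ref{lem:ties} gives $\Psi_L(\epsilon)\ge\epsilon/8$.
\end{proof}

As $m\to\infty$, the risk of $L_m$ converges uniformly to a convex functional of $f$, and by part (a) this functional has a linear regret bound. By Theorem~\ref{thm:main}, it is not the risk of any convex surrogate of finite list size.

%==========================================================
\section{Bounds under Low-Noise Conditions and for Typical Distributions}
\label{sec:noise}

Following \cite{ClemenconRo11,Agarwal12}, we say that $D$ satisfies NA$(\alpha)$ with constant $C$, for $\alpha\in[0,1]$, if
\[
\P\big(|\eta(X)-\eta(x)|\le t\big)\le Ct^\alpha\qquad\text{for all }x\in\X,\ t\in[0,1].
\]
Taking $t=1$ shows that $C\ge1$, so the inequality also holds for $t>1$. In this section the instance space may be infinite, and we take $\cS\subseteq\R^d$ with $d$ arbitrary.

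\begin{theorem}
\label{thm:noise}
Let $\alpha\in[0,1]$.
\begin{enumerate}
\item[(a)] If $\ell$ is $\lambda$-strongly proper composite and $D$ satisfies \textup{NA}$(\alpha)$ with constant $C$, then for all $f$,
\[
\reg_D^\rank[f]\le\frac{4C}{p(1-p)}\Big(\frac2\lambda\,\reg_D^\ell[f]\Big)^{(1+\alpha)/2}.
\]
\item[(b)] Consider any convex surrogate of list size $m$ with $\cS\subseteq\R^d$, and let $\epsilon$ be small enough in terms of $m$. There are a distribution $D$ with $p=\half$, satisfying \textup{NA}$(\alpha)$ with constant $13$, and a predictor $f$ such that
\[
\reg_D^L[f]\le\epsilon
\qquad\text{and}\qquad
\reg_D^\rank[\tau\circ f]\ge\frac{\epsilon^{(1+\alpha)/2}}{\big(\ln(1/\epsilon)\big)^{10+\log_2m}} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is a small refinement of the plug-in argument of \cite{ClemenconRo11,Agarwal12}. Let $e(x)=|\psi^{-1}(f(x))-\eta(x)|$. A pair that is tied or misranked satisfies $|\eta-\eta'|\le e+e'\le2\max(e,e')$. By symmetry, the expectation in Eq.~(\ref{eqn:regret}) is at most
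\[
2\,\E\big[2e\cdot\1(|\eta-\eta'|\le2e)\big]\le8C\,\E[e^{1+\alpha}]\le8C\,\big(\E[e^2]\big)^{(1+\alpha)/2},
\]
where we used NA$(\alpha)$ conditionally on $X$. Strong properness gives $\E[e^2]\le\frac2\lambda\reg_D^\ell[f]$.

For (b), take $r,k,\delta$ as in the proof of Theorem~\ref{thm:main}, and let $N=\lceil\delta^{-\alpha}\rceil$. Start with $N$ equally likely points whose class probabilities are the midpoints of $N$ equal subintervals of $[\frac13,\frac23]$. Corollary~\ref{cor:iterate} gives $D'$ on at most $2^kN$ points with $\gamma_{D'}(\delta)\le\frac49\epsilon$. Obtain $D$ from $D'$ by appending an independent $V$, uniform on $[-1,1]$, and adding $\delta V$ to the class probability.

Drawing a sign with conditional mean $V$, as in the proof of Eq.~(\ref{eqn:monotone}), shows that $\er_D^{L,*}\ge\er_{D'}^{L,*}-\gamma_{D'}(\delta)$. A nearly optimal predictor $f$ for $D'$, which ignores $V$, thus has $\reg_D^L[f]\le\epsilon$. Since $\E|V-V'|=\frac23$, Eq.~(\ref{eqn:regret}) gives
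\[
\reg_D^\rank[\tau\circ f]\ge\frac{2\delta}{3\cdot2^kN}\ge\frac{\delta^{1+\alpha}}{3\cdot2^k}.
\]
Substituting Eq.~(\ref{eqn:delta}) yields the stated bound for small $\epsilon$.

It remains to check the noise condition. Under $D$, the class probability is the sum of three independent variables: a grid point, the total shift from the splits, and $\delta V$. Conditioning on the shift, we find that an interval of length $2t$ has probability at most
\[
\big(6(t+\delta)+1/N\big)\min(1,t/\delta)\le13\,t^\alpha .\qedhere
\]
\end{proof}

The distributions constructed so far depend on $\epsilon$. Without a noise condition, a single distribution suffices, and in the sense of Baire category most distributions will do. Give $\X=[0,1]$ the uniform distribution. Let $\mathcal U\subseteq L^\infty[0,1]$ be the open set of functions $\eta$ whose essential range lies in $(\frac13,\frac23)$.

\begin{theorem}
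\label{thm:generic}
For every convex surrogate with $\cS\subseteq\R^d$, there is a dense $G_\delta$ set of $\eta\in\mathcal U$ with the following property. For the corresponding distribution $D$, there are no constants $C$ and $\beta>\half$ such that $\reg_D^\rank[\tau\circ f]\le C\,(\reg_D^L[f])^\beta$ for all $f$.
\end{theorem}
\begin{proof}
For $j\ge1$, let $\mathcal U_j$ be the set of $\eta\in\mathcal U$ for which some $f$ satisfies
\[
\reg_D^L[f]<1\qquad\text{and}\qquad\reg_D^\rank[\tau\circ f]>j\,\big(\reg_D^L[f]\big)^{1/2+1/j}.
\]
Changing $\eta$ by at most $t$ changes every surrogate risk by a factor of at most $(1+3t)^m$. For a fixed $f$ of finite risk, both regrets are therefore continuous in $\eta$, and $\mathcal U_j$ is open.

To see that it is dense, approximate a given $\eta$ by a function with finitely many values, say $N$. Apply Corollary~\ref{cor:iterate} with a small fixed $r$, and then a $\delta$-split. Realize each split by halving the current cells of $[0,1]$. This changes the class probability by at most $2r$. By Lemma~\ref{lem:blackwell}, the optimal risk on $[0,1]$ equals that on the finite set of cells. As $\delta\to0$, Lemma~\ref{lem:ties} gives a predictor with surrogate regret at most $2(216m)^K\delta^2/r^2=\delta^{2-o(1)}$ and ranking regret at least $\delta/(2^KN)=\delta^{1+o(1)}$. For small $\delta$ the perturbed function lies in $\mathcal U_j$. By Baire's theorem, $\bigcap_j\mathcal U_j$ is the required set.
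\end{proof}

%==========================================================
\section{Conclusion and Open Questions}
\label{sec:concl}

Strongly proper losses have the best regret exponent available to any convex surrogate for bipartite ranking, both in general and, among finite-dimensional surrogates, at every noise level. Lists of size $m$ can reduce the square-root term by a factor of $\sqrt m$, but no finite list size removes it.

Two quantitative questions remain. We do not know whether the logarithmic factor in Theorem~\ref{thm:main} is necessary for vector-valued predictions. We also do not know the optimal dependence on $m$ outside the canonical class, where a loss can use the labels of the other instances to set its thresholds.

%==========================================================
\appendix

\section{Proof of Theorem~\ref{thm:scalar}}
\label{app:scalar}

The constants $C_1,C_2,\ldots$ and $M$ depend only on $m$, and $M$ will be taken large. If $\Psi_L(M\Delta^2)\ge\Delta/36$ for every $\Delta\in(0,1/(200m)]$, we are done by monotonicity of $\Psi_L$. Otherwise fix such a $\Delta$ with
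\begin{equation}
\Psi_L(M\Delta^2)<\Delta/36 .
\label{eqn:no-ties}
\end{equation}
Let $D$ be one point with $\eta=\half$, and use the six tags $(a,b)\in\{-1,0,1\}\times\{\pm1\}$. Define the perturbation $z(u)$ by
\[
z(u)_{1,b}=\Delta-u,\qquad z(u)_{0,b}=2u,\qquad z(u)_{-1,b}=-\Delta-u .
\]
Let $n\ge10$, $h=\Delta/(10n)$, and $u=kh$ for an integer $k$ with $|k|<n$. Write $z=z(u)$, $z^\pm=z(u\pm h)$, and $w_{ab}=z_{ab}+\theta hb\,\1(a=0)$. These all have norm at most $2\Delta$.

Choose $f$ with $R_w[f]\le H(w)+\zeta$, where $0<\zeta\le\Delta^2$. By Lemma~\ref{lem:blackwell}, we may assume that $f(a,b)=s_a$ does not depend on $b$ for $a=\pm1$. Write $f(0,b)=s^\circ+bv$, and apply Lemma~\ref{lem:linear}. The functional $\mu$ is now multiplication by a number, also denoted $\mu$. We have
\[
Q_0[f]\le R_0[f]-H(0)\le(1+10m\Delta)(H(0)+\zeta)-H(0)\le21m\Delta .
\]
Every tagged, labeled list has probability $12^{-m}$ under the zero perturbation. If $I$ is the interval spanned by the values of $f$, convexity gives
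\begin{equation}
0\le B_\omega\le C_1\Delta\quad\text{on }I^m .
\label{eqn:B-bounded}
\end{equation}

\emph{The middle predictions are far from the endpoints of $I$.} Consider the tags $i=(1,1)$ and $j=(0,b)$, for which $\Delta/2\le w_i-w_j\le2\Delta$. Obtain $g$ from $f$, and $w'$ from $w$, by replacing the values at $i$ and $j$ with their average. By Eq.~(\ref{eqn:regret}), $g$ has ranking regret at least $\Delta/36$ under $D_w$. By Eq.~(\ref{eqn:no-ties}), its surrogate regret exceeds $M\Delta^2$. On the other hand, Jensen's inequality and Eqs.~(\ref{eqn:linear}), (\ref{eqn:Q}) and (\ref{eqn:B-bounded}) give
\[
R_w[g]=R_{w'}[g]\le R_{w'}[f]\le R_w[f]+\tfrac1{12}(w_i-w_j)\,\mu\,(f_i-f_j)+5mC_1\Delta^2 .
\]
If $M\ge2+10mC_1$, it follows that $\mu\,(s_1-f(0,b))\ge3M\Delta$. In the same way, $\mu\,(f(0,b)-s_{-1})\ge3M\Delta$. So $\mu\ne0$, and both values $s^\circ\pm v$ are at distance at least $3M\Delta/|\mu|$ from the endpoints of $I$. By convexity and Eq.~(\ref{eqn:B-bounded}), $B_\omega$ is Lipschitz in each coordinate between these two values, with constant $C_1|\mu|/(3M)$.

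\emph{The remainder is dominated by the bilinear term.} Let $f^\circ$ and $f^\pm$ agree with $f$ when $a\ne0$. When $a=0$, let $f^\circ=s^\circ$ and $f^\pm=s^\circ\pm\theta|v|\,\mathrm{sign}(\mu)$. Lemma~\ref{lem:sync} applies to this pair, and
\[
\half\sum_\pm\Lambda(z^\pm-z,f^\pm)=\tfrac23\theta h|\mu v|,
\qquad
\Lambda(w-z,f)=\tfrac13\theta h\mu v .
\]
For $g\in\{f,f^+,f^-\}$, the difference $Q_z[g]-Q_z[f^\circ]$ is the expectation of a function bounded in absolute value by $mC_1|\mu v|/(3M)$. By Lemma~\ref{lem:linear}(a), this difference changes by at most $C_2h|\mu v|/M$ when $z$ is replaced by $z^\pm$ or $w$. Here $C_2$ does not depend on $M$.

Next, $Q_w[f^\circ]=Q_z[f^\circ]$, because $f^\circ$ ignores $b$. By Eqs.~(\ref{eqn:posterior}) and (\ref{eqn:B-bounded}), the function $t\mapsto Q_{z(t)}[f^\circ]$ is a polynomial whose second derivative on $[-\Delta/10,\Delta/10]$ is bounded in terms of $m$. Combining these facts with Eq.~(\ref{eqn:linear}) and Lemma~\ref{lem:sync} gives
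\[
\half\sum_\pm R_{z^\pm}[f^\pm]-R_w[f]\le-\tfrac13\theta h|\mu v|+\frac{2C_2}Mh|\mu v|+C_3h^2\le C_3h^2,
\]
provided that $M\ge6C_2/\theta$. Letting $\zeta\to0$,
\[
H(z)-H(w)\le H(z)-\half\big(H(z^+)+H(z^-)\big)+C_3h^2 .
\]

\emph{Choosing $u$.} Sum over $|k|<n$ with weights $n-|k|$, whose total is $n^2$. The terms involving $H$ on the right telescope to
\[
H(z(0))-\half\big(H(z(nh))+H(z(-nh))\big)\le1 .
\]
Hence $H(z)-H(w)<C_4/n^2$ for some $k$. Take a nearly optimal predictor for $D_z$ that ignores $b$. Under $D_w$ it has surrogate regret at most $C_4/n^2$. It ties the tags $(0,1)$ and $(0,-1)$, so its ranking regret is at least $\theta h/9$. Thus $\Psi_L(C_4/n^2)\ge\theta\Delta/(90n)$ for every $n\ge10$. Since $\Delta$ is fixed and $\Psi_L$ is nondecreasing, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:list}(a)}
\label{app:list}

We write $\lesssim$ for inequality up to a universal constant. Let $\kappa=1/m\le\half$, $s_t(x)=f(x)(t)$, and $\tau(x)=\tau(f(x))$. Up to an additive constant,
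\[
8\,\er_D^{L_m}[f]=\int_{-1}^1\Big(\E[(t-\eta)s_t]+\frac\kappa2\,\E[s_t^2]+\frac{1-\kappa}2\,(\E s_t)^2\Big)dt .
\]

\emph{The minimizer.} Let $U$ be uniform on $[0,1]$ and independent of $X$, and define
\[
T(q)=q-(1-\kappa)\,\P\big(\eta(X)-\kappa U>q\big).
\]
This function is Lipschitz, with $T'\ge1$ almost everywhere, $T(-\kappa)=-1$ and $T(1)=1$. For $t\in\R$, put $q_t=T^{-1}(t)$, and let $s_t^*(x)=\P(\eta(x)-\kappa U>q_t)$. Thus $s_t^*$ is $(\eta-q_t)/\kappa$ truncated to $[0,1]$. Set $s_t=s_t^*$ for $|t|>1$, and write $e_t=|s_t-s_t^*|$ and $d(t)=\E[s_t-s_t^*]$.

The gradient of the integrand at $s_t^*$ is $q_t+\kappa s_t^*-\eta$. Its product with $s_t-s_t^*$ is always nonnegative. Hence $s^*$ is optimal, and
\[
8\epsilon=\int\Big(\E\big[|q_t+\kappa s_t^*-\eta|\,e_t\big]+\frac\kappa2\,\E[e_t^2]+\frac{1-\kappa}2\,d(t)^2\Big)dt .
\]
Since $|\eta-q_t|\le|q_t+\kappa s_t^*-\eta|+\kappa$, the Cauchy--Schwarz inequality gives
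\begin{equation}
G:=\int\E\big[(|\eta-q_t|+\kappa)\,e_t\big]dt\lesssim\epsilon+\sqrt{\kappa\epsilon},
\qquad
\int d(t)^2dt\lesssim\epsilon .
\label{eqn:G}
\end{equation}
By Eq.~(\ref{eqn:regret}), it suffices to show that $\E[(\eta-\eta')_+\1(\tau\le\tau')]\lesssim G+\epsilon$. We treat close and distant pairs separately.

\emph{Pairs with $\eta-\eta'<2\kappa$.} The score of the minimizer is $\varphi(\eta(x))$, where $\varphi(y)=1+\E\,T(y-\kappa U)$ is continuous and increasing. The error of $\tau(x)$ is at most $e(x)=\int e_t(x)\,dt$. A tied or misranked pair therefore has $|\varphi(\eta)-\varphi(\eta')|\le2\max(e,e')$.

Let $I\subseteq[0,1]$ be a closed interval of length $l\le4\kappa$, and let $U'$ be an independent copy of $U$. The increase of $\varphi$ over $I$ is at least
\[
\half\,\P\big(\eta(X)+\kappa(U-U')\in I\big)\ge\half\,\P\big(\eta(X)\in I\big)\,\P\Big(0\le U-U'\le\frac l{2\kappa}\Big)\ge\frac l{16\kappa}\,\P\big(\eta(X)\in I\big).
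\]
For fixed $x$, apply this to the interval of $y\in[0,1]$ with $|y-\eta(x)|\le2\kappa$ and $|\varphi(y)-\varphi(\eta(x))|\le2e(x)$. We get $l\,\P(\eta(X')\in I)\le64\kappa\,e(x)$. Charging each pair to its member with larger $e$, the contribution of close pairs is $\lesssim\kappa\,\E[e]\le G$.

\emph{Pairs with $\eta-\eta'\ge2\kappa$.} For $c\in[0,1]$, let $P_c=\{\eta\ge c+\kappa\}$ and $N_c=\{\eta\le c\}$. The contribution of these pairs is at most $2\int_0^1\pi(c)\,dc$, where
\[
\pi(c)=\P\big(X\in P_c,\ X'\in N_c,\ \tau\le\tau'\big).
\]
Fix $c$ and define
\[
A(x)=\int_{t<T(c)}(1-s_t(x))\,dt,\qquad B(x)=\int_{t>T(c)}s_t(x)\,dt,
\]
so that $\tau=1+T(c)-A+B$. Define also
\[
G_c=\int\E\big[e_t\,\1\big(|c-q_t|\le|\eta-q_t|+\kappa\big)\big]dt,
\qquad
M_c=\sup_{l>0}\frac1l\int_{T(c)-l}^{T(c)+l}|d(t)|\,dt,
\]
and let $r_c=\sqrt{G_c}+M_c$. On $P_c$ we have $s_t^*=1$ for $t<T(c)$, and on $N_c$ we have $s_t^*=0$ for $t>T(c)$. Hence
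\begin{equation}
\E[A\,\1_{P_c}]+\E[B\,\1_{N_c}]\le G_c .
\label{eqn:crossing}
\end{equation}
We claim that for all $r\ge r_c$,
\begin{equation}
\P(X\in N_c,\ A\le r)\le10r
\qquad\text{and}\qquad
\P(X\in P_c,\ B\le r)\le10r .
\label{eqn:spread}
\end{equation}
By taking limits, it suffices to consider $r>0$. Let $l=2r$. For $t\in(T(c)-l,T(c))$, the definition of $T$ gives $\E[s_t^*\1_{N_c}]\le\P(q_t<\eta-\kappa U\le c)\le2l$. Therefore
\[
\E[s_t\1_{N_c}]\le2l+|d(t)|+\E[e_t\1(\eta>c)].
\]
If $A(x)\le r$, the integral of $s_t(x)$ over this window is at least $l-r$. Integrating the last display gives
\[
(l-r)\,\P(X\in N_c,\ A\le r)\le2l^2+lM_c+G_c\le10r^2,
\]
which is the first inequality. For the second, take $t\in(T(c),T(c)+l)$. Then $\E[(1-s_t^*)\1_{P_c}]\le\P(c\le\eta-\kappa U\le q_t)\le2l$, so
\[
\E[(1-s_t)\1_{P_c}]\le2l+|d(t)|+\E[e_t\1(\eta<c+\kappa)],
\]
and we integrate in the same way.

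Now $\tau(X)\le\tau(X')$ implies $B(X)+A(X')\le A(X)+B(X')$. If $A(X)$ and $B(X')$ are both at most $r_c$, then $B(X)$ and $A(X')$ are both at most $2r_c$. By Eq.~(\ref{eqn:spread}), this case contributes at most $400r_c^2$ to $\pi(c)$. Otherwise, either $A(X)>r_c$ and $A(X')\le2A(X)$, or $B(X')>r_c$ and $B(X)\le2B(X')$. By Eqs.~(\ref{eqn:spread}) and (\ref{eqn:crossing}), these cases contribute at most $20G_c$. Thus $\pi(c)\lesssim G_c+M_c^2$.

Finally, $\int_0^1G_c\,dc\le2G$ by Fubini's theorem. Since $T'\ge1$, the $L^2$ boundedness of the Hardy--Littlewood maximal operator gives $\int_0^1M_c^2\,dc\lesssim\int d(t)^2dt$. Eq.~(\ref{eqn:G}) completes the proof. \qed

%==========================================================
\end{document}
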